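# Safe Delay-Adaptive Control of Strict-Feedback Nonlinear Systems: A Short Proof for Solutions That Reach the Identification Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Wang designed a controller that makes a strict-feedback plant track a reference from one side, through a strict-feedback actuator and an unknown delay. We give a short proof of their theorem for the same controller. A time shift and one triangular change of variables reduce plant and actuator to a chain of scalar linear equations, so no PDE transformation or Lyapunov functional is needed. Under their assumptions, which include safe initial data and a zero input history, every solution is safe while it exists. Every solution that reaches the identification time recovers the delay exactly, is global, and tracks exponentially. Its states are bounded if the reference and its derivatives are. The original statement omits the condition of reaching the identification time, and two examples show that it is false without it. Provided the controller is defined at time zero, we verify the condition when the actuator does not start at rest and either the identification period is short or the post-delay subsystem is linear.

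**Keywords:** delay-adaptive control, safe control, predictor feedback, strict-feedback systems.

## 1. Introduction

A vehicle in a platoon has to close in on a prescribed gap without ever falling below it, although its drive force arrives after a delay of uncertain length. Zhao and Wang [1] model this task by two strict-feedback systems separated by an unknown delay. Their main result, [1, Theorem 2], asserts finite-time identification of the delay, exponential tracking and safety. This paper derives these properties from a finite-dimensional linear system.

### 1.1 Delay-adaptive control

Compensation of delays by prediction goes back to Smith [2]. That the predicted state obeys delay-free dynamics is the basis of Artstein's reduction [3] and of nonlinear predictor feedback [4, 5]. A Lyapunov-based design for unknown delays is given in [6]. Batch least-squares identification [7] was adapted to delays by Wang and Diagne [8], whose identifier is used in [1]. Our identification argument is a condensed form of theirs.

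### 1.2 CBF safe control

Control barrier functions (CBFs) enforce safety through a differential inequality [9]. For high relative degree, the change of variables, the choice of gains and the positivity argument used below are due to Krstic and Bement [10]; see also [11, 12]. Safety under input delay is proved by a time shift in [13], and in [14] for a predicted state joined to a controller state. The worst-case filter that acts until identification comes from [15].

The proof in [1] transforms the plant, a transport PDE and the actuator separately, and inverts all three transformations. It then uses a Lyapunov functional with higher spatial derivatives, together with estimates on derivatives of a second predictor. The later paper [16] treats linear plants and also uses a PDE transformation and its inverse. We know of no other proof of the theorem of [1].

### 1.3 Contributions

1) We observe that the two ODE designs of [1] are the two halves of a single design of the kind in [10], applied to the state $(Y(t+D),bX(t))$. One recursion then replaces the three transformations, and a matrix exponential replaces the Lyapunov and predictor estimates. No result of [1] or [8] is assumed.

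2) The known-delay theorem of [1] follows under weaker conditions on the gains and the input history, with an explicit rate. We also make its state bound precise: the states are uniformly bounded exactly when the reference and its relevant derivatives are.

3) The adaptive theorem of [1] asserts, among other things, that the solution exists up to a finite identification time. This can fail, so the statement cannot be proved exactly as printed. We prove its conclusions for every solution that reaches that time, and hence in every case in which they are true. We also give sufficient conditions for reaching it.

### 1.4 Organization

Sec. 2 states the problem. Secs. 3 and 4 treat the known and the unknown delay and contain the whole proof of both theorems. Sec. 5 gives the two counterexamples, and Sec. 6 concludes. The sufficient conditions are proved in the Appendix.

### 1.5 Notation

We write $\underline y_i=(y_1,\dots,y_i)$, and $|\cdot|$ is the Euclidean norm. Throughout, $N=n+m$ and $S=(s,\dot s,\dots,s^{(N-1)})$. References to [1] are to its arXiv version.

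## 2. Problem Formulation

The plant has states $Y\in\mathbb R^n$ and $X\in\mathbb R^m$, input $U$, and a constant $b\neq0$:

$$\dot y_i=y_{i+1}+\psi_i(\underline y_i)\quad(i<n),\qquad \dot y_n=\psi_n(Y)+bx_1(t-D),\tag{1}$$

$$\dot x_j=x_{j+1}+\varphi_j(\underline x_j)\quad(j<m),\qquad \dot x_m=\varphi_m(X)+U.\tag{2}$$

We abbreviate (1) as $\dot Y=f(Y,bx_1(t-D))$. The initial history of $x_1$ is piecewise continuous. As in [1], the predictor for a candidate delay $d$ is

$$\begin{aligned}P^d(t)&=Y(0)+\int_{-d}^{t}f(P^d(\tau),bx_1(\tau))\,\mathrm d\tau,&&-d\le t\le0,\\ P^d(t)&=Y(t)+\int_{t-d}^{t}f(P^d(\tau),bx_1(\tau))\,\mathrm d\tau,&&t\ge0.\end{aligned}\tag{3}$$

The assumptions are those of [1].

**Assumption 1.** $D$ lies in a known interval $D_0=[\underline D,\overline D]$ with $\underline D>0$.

**Assumption 2.** $\psi_i\in C^{N-i}$ and $\varphi_j\in C^{m-j}$, and these functions vanish at the origin.

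**Assumption 3.** The reference $s$ is of class $C^N$.

**Assumption 4.** $P^D$ exists on $[-D,0]$, and $P^D_1(t)>s(t+D)$ there.

**Assumption 5.** $bx_1(0)>\Delta(0)$, with $\Delta$ defined in Sec. 3.2.

In a closed-loop *solution*, $X$ and $Y$ are locally absolutely continuous and satisfy (1), (2) almost everywhere. The predictors that the control law uses satisfy (3) and are continuous in $(t,d)$. A solution is *maximal* if it cannot be extended.

**Control objective.** Keep $y_1\ge s$, drive $y_1-s$ to zero exponentially, and bound

$$\Psi(t)=|X(t)|+|Y(t)|+\max_{t-D\le\tau\le t}|P^D(\tau)|+\Big(\int_{t-D}^t x_1(\tau)^2\,\mathrm d\tau\Big)^{1/2}\tag{4}$$

in terms of the reference.

## 3. Safe Delay-Compensated Controller

### 3.1 One delay-free system

Put $\xi^d=(P^d,bX)\in\mathbb R^N$ and $\xi=\xi^D$. Let $\phi_i=\psi_i$ for $i\le n$, and let $\phi_{n+j}=b\varphi_j(\xi_{n+1}/b,\dots,\xi_{n+j}/b)$. Then $\phi_i\in C^{N-i}$ and $\phi_i(0)=0$ for all $i\le N$.

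**Lemma 1.** *We have $P^D(t)=Y(t+D)$, and (1)–(3) with $d=D$ are equivalent, for $t\ge0$, to*

$$\dot\xi_i=\xi_{i+1}+\phi_i(\underline\xi_i),\quad i=1,\dots,N,\qquad \xi_{N+1}:=bU.\tag{5}$$

*Proof.* By the first line of (3), $W(t)=P^D(t-D)$ solves (1) on $[0,D]$. Suppose it does so up to time $jD$. Then $W=Y$ there, because $f$ is $C^1$. For $t\le jD$, the second line of (3) becomes

$$W(t+D)=W(t)+\int_t^{t+D}f(W(\tau),bx_1(\tau-D))\,\mathrm d\tau,$$

so $W$ solves (1) up to time $(j+1)D$, as far as it is defined. Hence $\dot P^D=f(P^D,bx_1)$, which together with (2) is (5). Conversely, given a solution of (5), set $Y(t)=P^D(t-D)$ and integrate to obtain (3). ∎

### 3.2 Nonundershooting transformation and its inverse

List the gains as $(\lambda_1,\dots,\lambda_N)=(k_1,\dots,k_n,c_1,\dots,c_m)$. Let the variable $\sigma_i$ stand for $s^{(i-1)}$. Differentiation along (5) is the operator

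$$L=\sum_{i=1}^N\big[(\xi_{i+1}+\phi_i)\,\partial_{\xi_i}+\sigma_{i+1}\,\partial_{\sigma_i}\big].$$

Following [10], define $Z_1,\dots,Z_{N+1}$ and $h_0,\dots,h_N$ by

$$h_0=0,\qquad Z_i=\xi_i-\sigma_i-h_{i-1},\qquad h_i=-\lambda_iZ_i-\phi_i+Lh_{i-1}.\tag{6}$$

By induction, $h_i$ is a $C^{N-i}$ function of $(\underline\xi_i,\underline\sigma_i)$ that vanishes at the origin. For $i\le N$,

$$LZ_i=\xi_{i+1}+\phi_i-\sigma_{i+1}-Lh_{i-1}=-\lambda_iZ_i+Z_{i+1}.\tag{7}$$

Write $\zeta^d_i(t)=Z_i(\xi^d(t),S(t+d))$ for $i\le N$, and $\zeta=\zeta^D$. Define the control law $\mathcal U$ by

$$b\,\mathcal U(t,d)=h_N(\xi^d(t),S(t+d))+s^{(N)}(t+d).\tag{8}$$

For any input $U$, (7) gives

$$\dot\zeta_i=-\lambda_i\zeta_i+\zeta_{i+1}\quad(i<N),\qquad \dot\zeta_N=-\lambda_N\zeta_N+b\big(U-\mathcal U(t,D)\big),\tag{9}$$

and $\zeta_1(t)=y_1(t+D)-s(t+D)$.

Solving $\xi_i=\zeta_i+\sigma_i+h_{i-1}$ for $\xi_1,\dots,\xi_N$ in turn gives

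$$\xi(t)=H(\zeta(t),S(t+D)),\qquad H\in C^1(\mathbb R^{2N};\mathbb R^N),\quad H(0,0)=0.\tag{10}$$

The change of variables is thus $C^1$ in both directions, so (5) and (9) are equivalent. Solving for the $\sigma_i$ instead expresses $S(t+D)$ as a continuous function of $(\xi(t),\zeta(t))$.

**Remark 1 (this is the controller of [1]).** The first $n$ steps of (6) are the transformation of $Y$ in [1]. That paper then sets $\Delta=h_n+\sigma_{n+1}$, $\tau_0=0$, and

$$r_j=bx_j-\tau_{j-1}-L^{j-1}\Delta,\qquad \tau_j=-c_jr_j-b\varphi_j+L\tau_{j-1},$$

and applies $bU=\tau_m+L^m\Delta$. Induction on $j$ gives $r_j=Z_{n+j}$ and $\tau_j+L^j\Delta=h_{n+j}+\sigma_{n+j+1}$. So its control law is (8), and Assumption 5 says that $\zeta_{n+1}(0)>0$.

### 3.3 Selection of design parameters

Let $\check\lambda_i(d)$ be the value of $-LZ_i/Z_i$ at $(\xi^d(0),S(d))$. It involves only the gains $\lambda_1,\dots,\lambda_{i-1}$. We require

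$$\lambda_i>0\ \text{ for all } i,\qquad \lambda_i>\check\lambda_i(D)\ \text{ for } i\notin\{n,N\}.\tag{11}$$

The $\check\lambda_i$ are the thresholds $\check k_i,\check c_j$ of [1], where the gains must in addition exceed 1 or 2. The gains of [1] therefore satisfy (11).

Assumptions 4 and 5 give $\zeta_1(0)>0$ and $\zeta_{n+1}(0)>0$. If $\zeta_i(0)>0$ and $i\notin\{n,N\}$, then (7) gives $\zeta_{i+1}(0)=(\lambda_i-\check\lambda_i(D))\zeta_i(0)>0$. Hence all $\zeta_i(0)$ are positive.

### 3.4 Result with the nominal control

**Theorem 1.** *Under Assumptions 1–5 and (11), the closed loop with $U=\mathcal U(t,D)$ has a unique solution on $[0,\infty)$. For every $0<\kappa<\min_i\lambda_i$:*

1. *$|y_1(t)-s(t)|=O(e^{-\kappa t})$. The function $\Psi$ is bounded on bounded intervals, and for all large $t$,*
$$\Psi(t)\le C\max\{|H(z,S(\tau))|:\ |z|\le1,\ t\le\tau\le t+D\},\tag{12}$$
*where $C=2+(1+\sqrt D)/|b|$. It is bounded on $[0,\infty)$ if and only if $S$ is. If $s\equiv0$, then $\Psi(t)=O(e^{-\kappa t})$.*
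2. *$y_1(t)>s(t)$ for all $t\ge0$.*

We split the proof into two lemmas, under the same hypotheses, which will also serve in the adaptive case.

**Lemma 2.** *A solution of (5) on $[0,t_*]$, $t_*\ge0$, has exactly one continuation under $U=\mathcal U(t,D)$. This continuation is global and has property 1.*

*Proof.* For $t\ge t_*$, (9) reads $\dot\zeta=A\zeta$, where $A$ is triangular with diagonal entries $-\lambda_i$. Its unique solution is global and is $O(e^{-\kappa t})$. By (10) and Lemma 1, this gives the continuation and the tracking estimate.

Local boundedness of $\Psi$ follows from continuity. For $t\ge D$ we have $\Psi(t)\le C\max_{[t-D,t]}|\xi|$, so (10) yields (12), and $\Psi$ is bounded if $S$ is. If $\Psi$ is bounded, so is $(\xi,\zeta)$, and hence so is $S$. If $s\equiv0$, then $|\xi|=|H(\zeta,0)|=O(|\zeta|)$, because $H$ is $C^1$ and $H(0,0)=0$. ∎

**Lemma 3.** *Suppose that $\dot\zeta_N\ge-a(t)\zeta_N$ almost everywhere on $[0,\theta)$, with $a$ piecewise constant. Then $y_1>s$ on $[0,\theta+D)$.*

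*Proof.* The function $\zeta_N\exp\int_0^ta$ is nondecreasing and starts positive, so $\zeta_N>0$. If $\zeta_{i+1}>0$, then $e^{\lambda_it}\zeta_i$ increases by (9), so $\zeta_i>0$. Descending to $i=1$ gives $y_1>s$ on $[D,\theta+D)$. Assumption 4 covers $[0,D]$. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $t_*=0$ and Lemma 3 with $a=\lambda_N$. ∎

## 4. Safe Delay-Adaptive Controller

### 4.1 Delay identifier

As in [1], from now on $x_1(t)=0$ for $t<0$, and the profile $u(x,t)=bx_1(t-D+Dx)$, $x\in[0,1]$, is measured. Fix $T>0$, an integer $\tilde N\ge1$, and $\hat D(0)\in D_0$. Put $t_i=iT$. For $q=1,2,\dots$, let

$$f_q(t)=\pi q\int_0^t\!\!\int_0^1\cos(\pi qx)\,u(x,\tau)\,\mathrm dx\,\mathrm d\tau,\qquad g_q(t)=-\int_0^1\sin(\pi qx)\,u(x,t)\,\mathrm dx.$$

Let $F_{q,i}$ and $G_{q,i}$ be the integrals of $f_qg_q$ and $g_q^2$ over $[\max\{0,t_i-\tilde NT\},t_i]$. The estimate is constant on each $[t_i,t_{i+1})$ and is updated by

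$$\hat D(t_i)=\arg\min\big\{|\ell-\hat D(t_{i-1})|^2:\ \ell\in D_0,\ \ G_{q,i}\,\ell=F_{q,i}\text{ for all }q\big\}.\tag{13}$$

The identification time is

$$t_f=\min\{t_i:\ u(\cdot,t)\neq0\text{ in }L^2(0,1)\text{ for some }t\in[0,t_i)\},\tag{14}$$

with $\min\emptyset=\infty$. A solution *reaches* $t_f$ if $t_f<\infty$ and the solution is defined on $[0,t_f]$.

### 4.2 Safety filter

Fix $\bar c>0$ and put $b\,\mathcal U^*(t,d)=b\,\mathcal U(t,d)+(\lambda_N-\bar c)\zeta_N^d(t)$. For either sign of $b$, the controller $U_a$ of [1] is

$$bU_a(t)=\begin{cases}\max\Big\{b\,\mathcal U(t,\hat D(t)),\ \max\limits_{d\in D_0}b\,\mathcal U^*(t,d)\Big\},&t<t_f,\\[2mm] b\,\mathcal U(t,\hat D(t)),&t\ge t_f.\end{cases}\tag{15}$$

Since $D$ is unknown, [1] imposes the gain conditions for every $d\in D_0$. We use them only at $d=D$, in the form (11). The law (15) is defined at $t=0$ exactly when the free motion, $\dot Y^0=f(Y^0,0)$ with $Y^0(0)=Y(0)$, exists on $[0,\overline D]$.

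### 4.3 Result with the safe delay-adaptive control

The following proposition gives conditions under which $t_f$ is reached. The proof of the theorem does not depend on it.

**Proposition 1.** *Let Assumptions 1–3 hold, let $Y^0$ exist on $[0,\overline D]$, and suppose $X(0)\ne0$ or $U_a(0)\neq0$. Assume that either*

*(a) $T\le T^*$, where $T^*>0$ is given by (16) and does not depend on $D$; or*

*(b) the $\psi_i$ are linear, with $T$ arbitrary.*

*Then solutions exist, and every maximal solution reaches $t_f=T$.*

*Proof.* See the Appendix. ∎

**Theorem 2.** *Let Assumptions 1–5 and (11) hold, with zero input history and any $T>0$. Every maximal solution of (1)–(3), (13)–(15) has the following properties.*

1. *$\hat D(t)\in D_0$. If the solution reaches $t_f$, then $\hat D(t)=D$ for all $t\ge t_f$.*
2. *If the solution reaches $t_f$, it is global and has property 1 of Theorem 1. In particular, $y_1-s$ decays exponentially, $\Psi$ satisfies (12), $\Psi$ is bounded when $S$ is, and $\Psi$ decays exponentially when $s\equiv0$.*
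3. *$y_1(t)>s(t)$ as long as the solution exists, and so for all $t\geq0$ if it reaches $t_f$.*

*Proof.* **1)** Because the history is zero,

$$v(x,t):=\int_0^tu(x,\tau)\,\mathrm d\tau=\int_{-D}^{t-D+Dx}bx_1(\tau)\,\mathrm d\tau.$$

Thus $v$ is absolutely continuous in $x$, with $v_x=Du$. Integrating by parts,

$$f_q(t)=\int_0^1\pi q\cos(\pi qx)\,v(x,t)\,\mathrm dx=Dg_q(t).$$

The constraints in (13) therefore read $G_{q,i}(\ell-D)=0$. An update leaves the estimate unchanged if all $G_{q,i}$ vanish, and returns $D$ otherwise.

By minimality in (14), $u(\cdot,t)\ne0$ for some $t\in[t_f-T,t_f)$. The sines are complete in $L^2(0,1)$, so $g_q(t)\neq0$ for some $q$. Since $g_q=f_q/D$ is continuous, $G_{q,i}>0$ at $t_i=t_f$. Hence the estimate equals $D$ from $t_f$ on.

**2)** By 1), $U_a=\mathcal U(t,D)$ for $t\ge t_f$. Apply Lemma 2 with $t_*=t_f$.

**3)** Before $t_f$, the true delay is one of the candidates in (15). So $bU_a\ge b\,\mathcal U^*(t,D)$, and (9) gives $\dot\zeta_N\ge-\bar c\,\zeta_N$. From $t_f$ on, $\dot\zeta_N=-\lambda_N\zeta_N$. Apply Lemma 3. ∎

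**Remark 2.** The conclusions of [1, Theorem 2] include a finite $t_f$ and a global solution. Reaching $t_f$ is therefore necessary for them, and Theorem 2 shows that it is sufficient, with the reference-dependent state bound understood as (12).

## 5. Examples

A solution can miss $t_f$ in two ways: the actuator never moves, or the solution ends too early. Both occur under the hypotheses of [1, Theorem 2]. Take $n=m=1$, $b=1$, $\varphi_1=0$ and $k_1=c_1=\bar c=2$. In this dimension the gain conditions of [1] are just $k_1,c_1>1$.

### 5.1 The actuator never moves

Let $\psi_1=0$, $D_0=[1,5]$, $s(t)=\sin2t-2$, and $y_1(0)=x_1(0)=0$. Assumptions 4 and 5 hold for every $D\in D_0$, since $s<0$ and $\zeta_2(0)=4-2\cos2D-2\sin2D>0$. Here

$$\mathcal U^*(t,d)=\mathcal U(t,d)=-4x_1-4P^d+8\big(\cos2(t+d)-1\big).$$

The interval $D_0$ is longer than $\pi$, so the last term has maximum $0$ over $d$ at every $t$. Hence $x_1=y_1=P^d=U_a=0$ is a solution, and by part (b) of the Appendix it is the only one. It has $t_f=\infty$ and $y_1-s\ge1$. The estimate never changes, and tracking fails.

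### 5.2 The solution ends before identification

Let $\psi_1(y)=y^2$, $D_0=[1,2]$, $s\equiv0$, $y_1(0)=2/5$, $x_1(0)=1$, and $T\ge1$. The free motion $Y^0(t)=1/(5/2-t)$ is finite and positive on $[0,2]$, and $Z_2=\xi_2+2\xi_1+\xi_1^2$. So Assumptions 4 and 5 hold for every $D\in D_0$.

Suppose a solution exists on $[0,3/4]$. Put $p=P^{\underline D}$ and $\bar p=P^{\overline D}$. On this interval, (3) reduces to

$$\dot p=p^2+x_1,\quad p(0)=2/3,\qquad \dot{\bar p}=\bar p^{\,2}+x_1,\quad \bar p(0)=2.$$

Thus (9) also holds with $\underline D$ in place of $D$. Since $U_a\ge\mathcal U^*(t,\underline D)$, the proof of Lemma 3 gives $p>0$.

The difference $\delta=\bar p-p$ satisfies $\dot\delta=\delta(\delta+2p)$ and $\delta(0)=4/3$. It stays positive, so $\dot\delta\ge\delta^2$ and $0<1/\delta(t)\le3/4-t$. This is impossible at $t=3/4$. No solution reaches $t_f$, and the global existence asserted in [1] fails.

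## 6. Conclusion and Future Work

In the variables $(Y(t+D),bX(t))$, the controller of [1] is one nonovershooting design for a delay-free system. Safety is positivity of the chain (9), and for solutions that reach $t_f$, tracking is its exponential decay. The threshold $T^*$ below is conservative. Finding the largest admissible identification period for a given nonlinear plant is a natural next question.

## Appendix. Proof of Proposition 1

If $x_1\equiv0$ on $[0,T)$, then (2) forces $x_2,\dots,x_m$ and the continuous function $U_a$ to vanish there, contrary to hypothesis. So any solution on $[0,T]$ has $t_f=T$. It remains to show that solutions exist and extend to $T$ under the first line of (15), with $\hat D=\hat D(0)$.

**(a)** For $0\le t\le\underline D$ we have $Y=Y^0$, and (3) reduces to $P^d(t)=Y^0(d)+\int_0^tf(P^d,bx_1)$. So every $\xi^d$ solves (5) with the common input $U_a$. Choose the following constants:

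- $R=1+\max_{d\in D_0}|(Y^0(d),bX(0))|$.
- $M_0$ bounds $|b\,\mathcal U(t,d)|$ and $|b\,\mathcal U^*(t,d)|$ for $0\le t\le\underline D$, $d\in D_0$ and $|\xi^d|\le R$.
- $M>0$ bounds the norm of the right side of (5) for $|\xi|\le R$ and $|bU|\le M_0$.

They exist by continuity and use only known data. Set

$$T^*=\min\{\underline D,\ 1/(2M)\}.\tag{16}$$

Let $\mathcal K$ be the set of $M$-Lipschitz functions $V:[0,T]\to\mathbb R^m$ with $V(0)=bX(0)$. It is convex, and compact in the uniform norm.

Given $V\in\mathcal K$, solve $\dot P^d=f(P^d,V_1)$ from $Y^0(d)$. As long as $|(P^d,V)|\le R$, both $P^d$ and $V$ move at speed at most $M$. Since $MT\le1/2$, the solution exists on $[0,T]$ and keeps this bound. It depends continuously on $(d,V)$, because $f$ is $C^1$.

Evaluate (15) on the family $\xi^d=(P^d,V)$, and integrate the last $m$ components of the right side of (5) from $bX(0)$. This defines a continuous map of $\mathcal K$ into itself. By Schauder's theorem, a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. That fixed point is a solution on $[0,T]$.

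Any solution on a shorter interval obeys the same bounds and is $M$-Lipschitz. To extend it to $T$, repeat the argument with those members of $\mathcal K$ that agree with it on that interval.

**(b)** Now $f(P,w)=A_0P+B_0w$. By induction in (6), each $Z_i$ and $h_i$ with $i\le N$ is a linear function of $(\underline\xi_n,\sigma)$ plus a function of $(\xi_{n+1},\dots,\xi_N)$. Hence $\zeta_N^d-\zeta_N$ and $\mathcal U(t,d)-\mathcal U(t,D)$ depend only on $t$, $d$ and $E^d=P^d-P^D$. Given its initial value, (3) for $P^d$ is equivalent to

$$\dot E^d=A_0E^d+f\big(P^D(t-D),bx_1(t-D)\big)-f\big(P^d(t-d),bx_1(t-d)\big).$$

If the solution is known up to time $t_*$, this equation determines $E^d$ on $[t_*,t_*+\underline D]$, continuously in $(t,d)$. On that interval the closed loop is (9) with

$$b\big(U_a-\mathcal U(t,D)\big)=\max\{\alpha(t),\ \beta(t)+(\lambda_N-\bar c)\zeta_N\}$$

for known continuous functions $\alpha$ and $\beta$. This system is globally Lipschitz in $\zeta$. Proceeding in steps of length $\underline D$, we find that the first line of (15) yields a unique solution on every bounded interval. ∎

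## References

[1] Z. Zhao and J. Wang. Safe delay-adaptive control of strict-feedback nonlinear systems with application in vehicle platooning. arXiv:2409.19202, 2024.

[2] O. J. M. Smith. A controller to overcome dead time. *ISA Journal*, 6(2):28–33, 1959.

[3] Z. Artstein. Linear systems with delayed controls: a reduction. *IEEE Trans. Automat. Control*, 27(4):869–879, 1982.

[4] M. Krstic. Input delay compensation for forward complete and strict-feedforward nonlinear systems. *IEEE Trans. Automat. Control*, 55(2):287–303, 2010.

[5] I. Karafyllis and M. Krstic. *Predictor Feedback for Delay Systems: Implementations and Approximations*. Springer, 2017.

[6] D. Bresch-Pietri and M. Krstic. Delay-adaptive control for nonlinear systems. *IEEE Trans. Automat. Control*, 59(5):1203–1218, 2014.

[7] I. Karafyllis, M. Kontorinaki and M. Krstic. Adaptive control by regulation-triggered batch least squares. *IEEE Trans. Automat. Control*, 65(7), 2020.

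[8] J. Wang and M. Diagne. Delay-adaptive boundary control of coupled hyperbolic PDE-ODE cascade systems. arXiv:2301.12372, 2023.

[9] A. D. Ames, X. Xu, J. W. Grizzle and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Automat. Control*, 62(8):3861–3876, 2017.

[10] M. Krstic and M. Bement. Nonovershooting control of strict-feedback nonlinear systems. *IEEE Trans. Automat. Control*, 51(12):1938–1943, 2006.

[11] Q. Nguyen and K. Sreenath. Exponential control barrier functions for enforcing high relative-degree safety-critical constraints. *American Control Conference*, 2016.

[12] X. Xu. Constrained control of input–output linearizable systems using control sharing barrier functions. *Automatica*, 87:195–201, 2018.

[13] T. G. Molnar, A. K. Kiss, A. D. Ames and G. Orosz. Safety-critical control with input delay in dynamic environment. *IEEE Trans. Control Syst. Technol.*, 31(4), 2023.

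[14] A. K. Kiss, E. Daş, T. G. Molnar and A. D. Ames. Integral control barrier functions with input delay: prediction, feasibility, and robustness. arXiv:2603.24566, 2026.

[15] J. Wang and M. Krstic. Output-positive adaptive control of hyperbolic PDE-ODE cascades. arXiv:2309.05596, 2023.

[16] Z. Zhao, J. Wang and W. Lan. Data-driven safe output regulation of strict-feedback linear systems with input delay. arXiv:2601.14089, 2026.
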